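# Minimax rates for Sobol' sensitivity indices under uncertain input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol' indices depend on the distribution of the inputs, which is rarely known exactly. We determine how many model runs are needed to find the range of the indices when each marginal density may vary freely in a band around its nominal value. For a $p$-smooth model with $d\ge2$ inputs, the minimax error after $n$ noiseless runs is of order $n^{-(2p+1)/4}$ if $p\le1/2$ and $n^{-(2p+d-1)/(2d)}$ if $p\ge1/2$. With noisy runs it is of order $n^{-(2p+1)/(4p+4)}$. The rates are exact up to constants for merely bounded models and for noiseless models with $p>1/2$, and up to logarithms otherwise. A design fixed in advance attains them for the joint range of all indices. No sequential design does better, even for one endpoint of one total-effect index. We also find the minimax rates for estimating the indices under every admissible distribution simultaneously.

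**Keywords:** global sensitivity analysis, Sobol' indices, second-level analysis, minimax rates.

## 1 Introduction

A sensitivity study should tell the user of a computational model which inputs deserve attention. The usual answer is given by Sobol' indices [17], which divide the output variance among the inputs and their groups. This answer is relative to a probability law of the inputs. That law often rests on expert judgement or a few measurements, and another plausible law may rank the inputs differently.

*Second-level sensitivity analysis* studies this dependence. Its basic output is the smallest and the largest value of each index over all plausible laws. For a single law, Monte Carlo formulas reach accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ runs. How many runs are needed when the laws form an infinite-dimensional family?

#### Accuracy of second-level methods

Lower and upper indices were considered by Hall [7]. Schöbi and Sudret [16] compute them for parametric families using polynomial chaos. Meynaoui, Marrel and Laurent [13] reweight one sample to study kernel-based indices. Hart and Gremaud [8] allow nonparametric perturbations of the marginal densities, measured in the relative uniform norm, and find a locally worst perturbation by differentiation. We use the same norm and consider the global problem. To our knowledge, its optimal rates have not been determined before.

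Our starting point is the guarantee of Panin [14], who bounds the error of every Sobol' index by the relative $L^2$ error of a metamodel. He points out that the bound survives a bounded change of measure, and proposes metamodels as a way to reduce the cost of second-level analysis. For $p$-smooth models this route gives at best the rate $n^{-p/d}$ without noise and $n^{-p/(2p+d)}$ with noise. Both exponents vanish as the dimension grows.

Two problems from other fields are closely related. Heinrich and Sindambiwe [10] found the complexity of parametric integration by multilevel Monte Carlo. We use their multilevel idea, and the noiseless exponent of Theorem 2 agrees with theirs for a scalar parameter.

The second problem is estimating the maximum cut of a dense graph by sampling [1]. Recent work shows that $O(\varepsilon^{-2})$ vertices suffice and that the non-adaptive query complexity is $\Theta(\varepsilon^{-4})$ [3, 9]; see also [4]. Our case $p=0$ is the counterpart of this phenomenon. The main subject here is the dependence on smoothness, dimension and noise.

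#### Contribution

We find the minimax exponents of second-level analysis for every smoothness and dimension (Table 1). The exponent for the range is never below $1/4$. For noiseless Lipschitz models it exceeds $1/2$ in every dimension.

**Table 1.** Exponent $a$ in the error $n^{-a}$, with logarithms omitted.

| | noiseless, $p\le\frac12$ | noiseless, $p\ge\frac12$ | noisy |
|---|---|---|---|
| Bound through the metamodel error [14] | $\frac pd$ | $\frac pd$ | $\frac p{2p+d}$ |
| Indices under every law (minimax) | $p$ | $\frac{2p+d-1}{2d}$ | $\frac p{2p+1}$ |
| Range of the indices (minimax) | $\frac{2p+1}4$ | $\frac{2p+d-1}{2d}$ | $\frac{2p+1}{4p+4}$ |

The main tool for the upper bound replaces all admissible laws of one input by a learned family of signed measures on a small set of points. The lower bound hides a weak interaction that only an unfavourable input law reveals.

Section 2 defines the problem. Section 3 presents the bounds and the method, and Section 4 interprets the rates. All proofs are in Appendix A.

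## 2 Sobol' indices under uncertain distributions

### 2.1 Indices and their range

Let $d\ge2$, $[d]=\{1,\dots,d\}$, and let $\mu$ be the uniform law on $[0,1]^d$. Other continuous nominal marginals reduce to this case by quantile transforms, with smoothness imposed after the transform.

Fix $\delta\in(0,1)$. For a probability measure $\pi$ put
$$\mathcal B(\pi)=\Big\{\rho:\ |\rho-1|\le\delta,\ \int\rho\,d\pi=1\Big\}.$$
We write $\mathcal B$ when $\pi$ is Lebesgue measure on $[0,1]$, and identify densities with measures. The admissible input laws are
$$\mathcal P=\{\nu=\rho_1\otimes\dots\otimes\rho_d:\ \rho_i\in\mathcal B\}.$$
The densities need not be smooth.

For $U\subseteq[d]$ with complement $\sim\!U$, and a product $\kappa$ of signed measures of mass one, define
$$F_U[f](x,x')=f(x)f(x_U,x'_{\sim U}),\qquad A_U(f,\kappa)=\iint F_U[f]\,d\kappa\,d\kappa .$$
For $\nu\in\mathcal P$ we have $A_U=\mathbb E_\nu\big(\mathbb E_\nu[f\mid x_U]\big)^2$. The Sobol' index and the total-effect index of $U\neq\varnothing$ are
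$$S_U^\nu=\frac{\sum_{V\subseteq U}(-1)^{|U\setminus V|}A_V}{A_{[d]}-A_\varnothing},\qquad T_U^\nu=\frac{A_{[d]}-A_{\sim U}}{A_{[d]}-A_\varnothing}.\tag{2.1}$$
Let $\mathbf S^\nu(f)$ be the vector of all these indices.

**Definition 1.** The *range of the indices* is $\mathcal R(f)=\{\mathbf S^\nu(f):\nu\in\mathcal P\}$.

Sets of index vectors are compared in the Hausdorff distance $d_H$ of the maximum norm.

### 2.2 The observation model

For $p>0$ put $r=\lceil p\rceil-1$. A function is *$p$-smooth with constant $L$* if its derivatives of order at most $r$ are bounded by $L$, and those of order $r$ are $(p-r)$-Hölder with constant $L$. For $p=0$ we put $r=0$ and only require the function to be Borel and bounded by $L$.

**Condition 1.** The model belongs to the class $\mathcal F_p$ of $p$-smooth functions with constant $1$ and variance $\mathbb V_\mu[f]\ge D_0>0$.

A *method* chooses points $x_1,\dots,x_n$ and observes $y_t=f(x_t)+\eta_t$. The errors are i.i.d. and centred, with variance $\sigma^2<\infty$. The noiseless case is $\sigma=0$. Each point may depend on auxiliary randomness and on earlier responses. The design is *non-sequential* if it does not depend on the responses.

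For a given target and loss, the *minimax error* is the infimum of those $\varepsilon$ for which some method has loss at most $\varepsilon$ with probability at least $3/4$, for every $f\in\mathcal F_p$.

Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d,p,\delta,D_0,\sigma$. These parameters are known, and $n$ is sufficiently large.

## 3 Error of second-level estimation

We first state the upper bounds, then describe the method, and finally show that the exponents cannot be improved. Define
$$\alpha=\begin{cases}\frac{2p+1}4,&\sigma=0,\ p\le\frac12,\\[2pt] \frac{2p+d-1}{2d},&\sigma=0,\ p\ge\frac12,\\[2pt] \frac{2p+1}{4p+4},&\sigma>0,\end{cases}\qquad\quad \beta=\begin{cases}p,&\sigma=0,\ p\le\frac12,\\[2pt] \frac{2p+d-1}{2d},&\sigma=0,\ p\ge\frac12,\\[2pt] \frac p{2p+1},&\sigma>0.\end{cases}$$

### 3.1 Main bounds

**Theorem 1.** *There is a method with a non-sequential design of size at most $n$ such that, under Condition 1, with probability at least $3/4$,*
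$$d_H\big(\hat{\mathcal R},\mathcal R(f)\big)\lesssim n^{-\alpha}(\ln n)^{3/2}.$$
*The logarithm can be dropped if $p=0$, or if $\sigma=0$ and $p>1/2$.*

The same bound follows for the supremum and infimum over $\mathcal P$ of all 1-Lipschitz functions of the indices simultaneously. For example, one can estimate $\inf_\nu(T_i^\nu-T_j^\nu)$, which measures whether input $i$ outranks input $j$ under every admissible law.

One may also want to know which law produces which indices.

**Theorem 2.** *There is a method with a non-sequential design of size at most $n$ such that, under Condition 1,*
$$\mathbb E\sup_{\nu\in\mathcal P}\|\hat{\mathbf S}^\nu-\mathbf S^\nu(f)\|_\infty\lesssim n^{-\beta},$$
*with an additional factor $(\ln n)^{3/2}$ if $\sigma=0$ and $p=1/2$.*

### 3.2 A method for estimating the range

When $\alpha>\beta$, the range has to be found without estimating the indices of every law. We do this by discretizing the inputs one at a time. In the next lemma, $x$ is the current input and $\omega$ collects all other variables. Write $W\kappa=\int W(x,\cdot)\,\kappa(dx)$.

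**Lemma 1.** *Let $P$ be a known probability measure on a Borel space $\Omega$. Let $W:[0,1]\times\Omega\to[-1,1]$ be measurable and $p$-smooth in $x$ with constant $O(1)$. Suppose that $O(1)$ runs give an unbiased estimate of any value of $W$, exact if $\sigma=0$ and of bounded variance otherwise.*

*For each $m\ge2$ one can construct the uniform law $\pi$ on a list of $O(m)$ points, and a nonempty set $\mathcal K$ of signed measures of mass one with $|d\kappa/d\pi|\le C$, such that with probability at least $1-1/(8d)$ the sets*
$$\{W\rho:\rho\in\mathcal B\}\quad\text{and}\quad\{W\kappa:\kappa\in\mathcal K\}$$
*are within Hausdorff distance $O(m^{-p-1/2})$ in $L^1(P)$.*

*The cost is $O(m^2\ln^3m)$ runs if $\sigma=0$ and $O(m^{2p+2}\ln^3m)$ runs if $\sigma>0$. No runs are needed if $p=0$. Neither $\pi$ nor the design depends on the responses.*

Interpolation on $m$ cells has accuracy only $m^{-p}$. To gain the factor $m^{-1/2}$, we represent the integral of the interpolation residual by weights on $m$ random points. The weights corresponding to a given density remain unknown. We learn only which weights correspond to *some* admissible density, and that is enough for the range.

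### 3.3 Tightness of the bounds

**Condition 2.** The noise is Gaussian or absent, and $D_0$ is below a sufficiently small constant depending on $d$ and $p$.

**Theorem 3.** *Assume Conditions 1 and 2, and allow sequential designs.*

*(i) Let $\varnothing\ne U\ne[d]$. The minimax absolute error for each of the numbers $\sup_{\nu\in\mathcal P}T_U^\nu(f)$ and $\inf_{\nu\in\mathcal P}T_U^\nu(f)$ is $\gtrsim n^{-\alpha}$ if $\sigma=0$ or $p=0$. Otherwise it is $\gtrsim n^{-\alpha}(\ln n)^{-1/4}$.*

*(ii) The minimax error for the loss $\sup_{\nu\in\mathcal P}\|\hat{\mathbf S}^\nu-\mathbf S^\nu(f)\|_\infty$ is $\gtrsim n^{-\beta}$.*

Part (i) also bounds the error for $\mathcal R(f)$ from below. It covers first-order indices, since $S_i=1-T_{\sim i}$.

The proof uses a detection bound in which the effort spent on a matrix entry may be divided arbitrarily. This feature lets one lemma handle both high dimension and noise.

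**Lemma 2.** *Let $\Theta$ be an $M\times M$ matrix. Under $P_0$ it is zero. Under $P_1$ it equals $uv^T$, where $u$ is uniform on $\{\pm1\}^M$ and $v\sim N(0,I_M)$ is independent of $u$. In each of finitely many steps, an observer uses the past to choose an entry $e$ and a duration $s$, and receives a fresh $N(s\Theta_e,s)$ variable.*

*For every $K\ge1$ there is $c>0$ such that the following holds for all large $M$. If the total duration is at most $K/M$ on each entry and at most $cM$ overall, then the laws of the observations under $P_0$ and $P_1$ are at total variation distance at most $1/4$.*

## 4 Asymptotic behavior

**Noiseless runs.** For bounded models, accuracy $\varepsilon$ for the range costs $\Theta(\varepsilon^{-4})$ runs in every fixed dimension $d\ge2$. On the same class the map $\nu\mapsto\mathbf S^\nu(f)$ has no uniformly consistent estimator.

At $p=1/2$ the two problems become equally hard and reach the Monte Carlo exponent. For Lipschitz models both cost $\Theta(\varepsilon^{-2d/(d+1)})$ runs, whereas the bound through the metamodel error requires order $\varepsilon^{-d}$.

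The lower bound explains the transition. A perturbation with $M$ cells along each of $k$ inputs has amplitude $M^{-p}$. It can shift an endpoint by order $M^{-p-(k-1)/2}$ while remaining undetected for order $M^k$ runs. This gives the exponent
$$\frac12+\frac{2p-1}{2k},\qquad 2\le k\le d.$$
The hardest perturbation involves two inputs when $p<1/2$ and all inputs when $p>1/2$.

**Noisy runs.** The exponents do not depend on $d$, but no finite smoothness gives the rate $n^{-1/2}$. For Lipschitz models the range costs $\varepsilon^{-8/3}$ runs up to logarithms, and the whole map costs $\Theta(\varepsilon^{-3})$. The metamodel bound requires order $\varepsilon^{-(d+2)}$.

## 5 Conclusion

We have determined the optimal exponents of second-level Sobol' analysis over bands of marginal densities. The task needs polynomially fewer runs than constructing an equally accurate metamodel, and sequential designs do not improve the exponents.

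Logarithmic gaps remain for the range when $\sigma=0$, $0<p\le1/2$, and when $\sigma>0$, $p>0$. Our constants can grow rapidly with $d$. We count model runs only, and do not claim that the data can be processed in polynomial time.

## Appendix A: Proofs

### A.1 Auxiliary results

**Reduction to moments.** For $\nu\in\mathcal P$ we have $\mathbb V_\nu[f]\ge(1-\delta)^dD_0$. In (2.1), clip each $A_U$ to $[0,1]$ and bound the denominator below by this constant. The resulting map is globally Lipschitz and gives the correct indices for admissible $f,\nu$. It therefore suffices to prove the upper bounds for $\mathbf A=(A_U)_U$.

**Interpolation.** Divide $[0,1]$ into $m$ equal cells and place $r+1$ equispaced interior nodes in each. Let $z_k$ be the nodes and $\ell_k$ the piecewise Lagrange basis, so that $\sum_k\ell_k=1$ and $\sum_k|\ell_k|\le C$. Denote univariate interpolation by $I_m$ and the tensor-product interpolant of $f$ by $f_m$. Taylor's formula gives
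$$\|f-f_m\|_\infty+\|F_U[f]-F_U[f_m]\|_\infty\lesssim m^{-p}.\tag{A.1}$$
A value of $F_U[f]$ or $F_U[f_m]$ costs $O(1)$ runs. With noise, independent runs for the two factors give an unbiased estimate of bounded variance.

**Support functions.** Put $\varphi(y)=y+\delta|y|$. For bounded $a$,
$$\max_{\rho\in\mathcal B(\pi)}\int a\rho\,d\pi=\min_{|c|\le\|a\|_\infty}\Big\{c+\int\varphi(a-c)\,d\pi\Big\}.\tag{A.2}$$
Indeed, $\int a\rho\,d\pi=c+\int(a-c)\rho\,d\pi$ gives one inequality. Equality holds when $c$ is a median and $\rho=1+\delta\operatorname{sign}(a-c)$, with the value on $\{a=c\}$ chosen to give mass one.

We also use that the Hausdorff distance between bounded convex sets in $L^1$ is the largest difference of their support functions over $\|t\|_\infty\le1$.

**Lemma 3.** *Let $(z_t,G_t)_{t\le N}$ be i.i.d. copies of $(z,G)$, where $z=(z^1,\dots,z^{2d})$ and $\mathbb EG^2\le s^2$. Suppose $\sum_{l\le M}|e_{il}|\le C$ for each $i$, and put $w_\theta(z)=\prod_i\sum_l\theta_{il}e_{il}(z^i)$. Then*
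$$\mathbb E\sup_{\|\theta\|_\infty\le C}\Big|\frac1N\sum_tG_tw_\theta(z_t)-\mathbb E\,Gw_\theta(z)\Big|\lesssim s\sqrt{M/N}.$$

*Proof.* The difference is affine in each block $\theta_i$, so its largest absolute value is attained at one of $2^{2dM}$ vertices. Symmetrize with independent signs. Given the sample, each signed average is sub-Gaussian with variance proxy $O(N^{-2}\sum_tG_t^2)$. The maximal inequality for a finite family and Jensen's inequality finish the proof. ∎

The next lemma uses the contraction argument familiar from the approximation of zonoids [18].

**Lemma 4.** *Let $|g(z,\omega)|\le s$, let $P$ be a probability measure, and put $a_t(z)=\int g(z,\omega)t(\omega)P(d\omega)$. If $z_1,\dots,z_m$ are independent and their laws average to $\pi$, then*
$$\mathbb E\sup_{\|t\|_\infty\le1,\ c\in\mathbb R}\Big|\frac1m\sum_l|a_t(z_l)-c|-\int|a_t-c|\,d\pi\Big|\le\frac{8s}{\sqrt m}.$$

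*Proof.* It suffices to consider $|c|\le s$. Symmetrization costs a factor 2. The contraction principle [11, Theorem 4.12] removes a 1-Lipschitz function vanishing at zero from a Rademacher average at the cost of another factor 2. The remaining expectation is at most
$$\mathbb E\Big\|\frac1m\sum_l\epsilon_lg(z_l,\cdot)\Big\|_{L^1(P)}+s\,\mathbb E\Big|\frac1m\sum_l\epsilon_l\Big|\le\frac{2s}{\sqrt m}.\qquad∎$$

### A.2 Proof of Theorem 1

1) If $\sigma=0$ and $p\ge1/2$, take the image of the estimator in Theorem 2 and apply Markov's inequality. In the remaining cases, let $m$ be a power of two and put $\varepsilon=m^{-p-1/2}$.

2) Start with $\pi_j$ equal to Lebesgue measure and $\mathcal K_j=\mathcal B$ for every $j$. For $i=1,\dots,d$, replace $(\pi_i,\mathcal K_i)$ by the output of Lemma 1, applied as follows.

Let $\omega=(U,x_{\sim i},x'_{\sim i})$. Under $P$ the components are independent, $U$ is a uniform subset of $[d]$, and both vectors have law $\bigotimes_{j\ne i}\pi_j$. Set
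$$W(x_i,\omega)=\begin{cases}F_U[f](x,x'),&i\in U,\\ f(x),&i\notin U.\end{cases}$$
The first expression does not involve $x_i'$, and both are $p$-smooth in $x_i$.

Fix $\kappa_j\in\mathcal K_j$ for $j\ne i$. If $i\in U$, then $A_U$ is the integral of $W\kappa_i(U,\cdot)$ against $\kappa_{\sim i}\otimes\kappa_{\sim i}$. If $i\notin U$, it is the integral of
$$W\kappa_i(U,x_{\sim i})\cdot W\kappa_i\big(U,(x_U,x'_{\sim U\setminus\{i\}})\big).$$
The densities $d\kappa_j/d\pi_j$ and the function $W\kappa_i$ are bounded. Under $P$, both vector arguments in the last product have law $\bigotimes_{j\ne i}\pi_j$. Hence $\mathbf A$ is Lipschitz in $W\kappa_i\in L^1(P)$, uniformly in the other factors.

Each replacement therefore moves the set $\{\mathbf A(f,\otimes_j\kappa_j):\kappa_j\in\mathcal K_j\}$ by $O(\varepsilon)$. All $d$ replacements succeed with probability at least $7/8$.

3) It remains to estimate $\mathbf A(f,\kappa)$ uniformly over the final families. Sample $(x,x')$ from $(\otimes_j\pi_j)^{\otimes2}$.

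If $\sigma>0$ or $p=0$, apply Lemma 3 with the indicators of the support points and $N=\lceil m^{2p+2}\rceil$. The expected uniform error is $O(\varepsilon)$.

If $\sigma=0$ and $0<p<1/2$, write
$$F_U[f]=F_U[f_1]+\sum_{M=2,4,\dots,m}\big(F_U[f_M]-F_U[f_{M/2}]\big)+\big(F_U[f]-F_U[f_m]\big).$$
Here $r=0$, so the first term is a constant known after one run. The $M$th difference is $O(M^{-p})$ and constant on the cells of the $M$-grid. In its integral, each density may be replaced by its $M$ cell averages under $\pi_j$.

Put $\gamma=1/2-p$. Apply Lemma 3 with $\lceil m^2(M/m)^\gamma\rceil$ samples for the $M$th difference. For the last term use $m^2$ samples and the indicators of the support points. The cost is $O(m^2)$, and the expected uniform error is
$$\lesssim m^{-1}\sum_MM^\gamma(m/M)^{\gamma/2}+m^{-p-1/2}\lesssim\varepsilon .$$

4) By Markov's inequality, step 3 has error $O(\varepsilon)$ with probability at least $7/8$. Choose the largest $m$ allowed by the budget. Then $\varepsilon\asymp n^{-1/4}$ if $p=0$, and $\varepsilon\asymp(n/\ln^3n)^{-\alpha}$ otherwise. In these cases $3\alpha\le3/2$. The sampling laws involve only the $\pi_j$, so the design is non-sequential. ∎

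### A.3 Proof of Theorem 2

1) Suppose $G(x,x')$ is a polynomial of degree at most $2r$ in each variable on every cell of the $M$-grid. Its integral against $\nu\otimes\nu$ is unchanged when each $\rho_i$ is replaced by its $L^2$ projection onto univariate piecewise polynomials of this degree. That projection has $O(M)$ bounded coefficients in the cellwise Legendre basis.

By Lemma 3, $N$ uniform samples estimate these integrals, uniformly in $\nu$, with expected error $O(s\sqrt{M/N})$. Here $s^2$ bounds the second moment of an unbiased evaluation of $G$.

2) If $\sigma>0$, apply step 1 to $F_U[f_m]$. By (A.1) the error is $O(m^{-p}+\sqrt{m/n})$. Take $m\asymp n^{1/(2p+1)}$.

3) If $\sigma=0$, compute $f_m$ exactly for a power of two $m\asymp n^{1/d}$. For each power of two $M\in(m,n]$, apply step 1 with $N_M$ samples to $F_U[f_M]-F_U[f_{M/2}]$. The total expected error is
$$\lesssim n^{-p}+\sum_MM^{1/2-p}N_M^{-1/2}.$$
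Put $\gamma=|p-1/2|$.

- If $p>1/2$, take $N_M=\lceil n(m/M)^\gamma\rceil$. The sum is $O(m^{1/2-p}n^{-1/2})=O(n^{-\beta})$, and $p\ge\beta$.
- If $p<1/2$, take $N_M=\lceil n(M/n)^\gamma\rceil$. The sum is $O(n^{-p})$.
- If $p=1/2$, take $N_M=\lceil n/\ln n\rceil$. The sum is $O(n^{-1/2}\ln^{3/2}n)$.

The cost is $O(n)$ in each case. Rescaling $n$ by a constant completes the proof. ∎

### A.4 Proof of Lemma 1

1) If $p=0$, let $\pi$ be the empirical law of $m$ independent uniform points and take $\mathcal K=\mathcal B(\pi)$. By (A.2) and Lemma 4 with $g=W$, the expected uniform difference of the support functions is $O(m^{-1/2})$. The linear part of $\varphi$ is covered by $c=-1$ in that lemma. Markov's inequality gives the claim.

2) Let $p>0$, $\varepsilon=m^{-p-1/2}$ and $g=W-I_mW$, so that $|g|\lesssim m^{-p}$. With $b_k(\rho)=\int\ell_k\rho$,
$$W\rho=\sum_kb_k(\rho)W(z_k,\cdot)+g\rho .$$
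Draw $x_l$ uniformly in the $l$th cell, independently for $l\le m$. For $b\in b(\mathcal B)$ and $w\in[-2,2]^m$, define
$$\kappa_{b,w}=\sum_kb_k\delta_{z_k}+\frac1m\sum_lw_l\Big(\delta_{x_l}-\sum_k\ell_k(x_l)\delta_{z_k}\Big),$$
where $\delta_z$ is the point mass at $z$. This measure has mass one and atoms of size $O(1/m)$. Let $\pi$ be uniform on the points $z_k$ and $x_l$. We have
$$W\kappa_{b,w}=\sum_kb_kW(z_k,\cdot)+g_w,\qquad g_w=\frac1m\sum_lw_lg(x_l,\cdot).$$
Since $|W|\le1$, the distance from $W\kappa_{b,w}$ to $\{W\rho:\rho\in\mathcal B\}$ is at most
$$\Delta(b,w)=\inf_{\rho\in\mathcal B}\big\{\|b-b(\rho)\|_1+\|g_w-g\rho\|_{L^1(P)}\big\}.$$
In steps 3–5, constants are chosen so that each step fails with probability at most $1/(24d)$.

3) The sets $\{g\rho:|\rho|\le2\}$ and $\{g_w\}$ have support functions $2\int|a_t|$ and $2m^{-1}\sum_l|a_t(x_l)|$. By Lemma 4,
$$\text{for every }\rho\in\mathcal B\text{ there is }w\text{ with }\|g_w-g\rho\|_{L^1(P)}\le C_1\varepsilon.\tag{A.3}$$

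4) Draw $\omega_1,\dots,\omega_m$ independently from $P$. Define $\Delta_m$ as $\Delta$, with $P$ replaced by their empirical law.

Let $Q$ be the average of Lebesgue measure and the empirical law of the $x_l$. Each $g_w-g\rho$ has the form $4\int g(x,\cdot)t(x)Q(dx)$ with $|t|\le1$. Lemma 4, with the roles of the variables exchanged, gives $\sup|\Delta_m-\Delta|\lesssim\varepsilon$.

Express both norms in $\Delta_m$ as maxima over cubes. The density $\rho$ enters through a bounded convex subset of a finite-dimensional space, so the minimax theorem applies. Together with (A.2), it gives
$$\Delta_m(b,w)=\max_{\|\xi\|_\infty,\|\tau\|_\infty\le1,\ |c|\le C}J(b,w,\xi,\tau,c),$$
where
$$J=\langle\xi,b\rangle+\frac1{m^2}\sum_{l,j}w_l\tau_jg(x_l,\omega_j)-c-\int_0^1\varphi\big(q(x)+a(x)\big)\,dx,$$
$$q(x)=\sum_k\xi_k\ell_k(x)-c,\qquad a(x)=\frac1m\sum_j\tau_jg(x,\omega_j).$$

5) We now estimate $J$. Put $s=m^{-p}$ if $\sigma=0$ and $s=1$ otherwise. Each value of $g$ has an unbiased estimate $\hat g$ with cost $O(1)$ and second moment $O(s^2)$. Let $N\asymp(s/\varepsilon)^2$, $N\ge2$, be a power of two. Plain Monte Carlo with $N$ samples estimates the double sum with mean squared error $O(\varepsilon^2)$.

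For the integral we use nested multilevel sampling, as in [6]. Given a uniform $x$, let $\hat a_k$ be the average of $k$ independent copies of $\tau_j\hat g(x,\omega_j)$, with $j$ uniform. Put $\hat a_{1/2}=0$. Then
$$\mathbb E\varphi(q+\hat a_N)=\int\varphi(q)+\sum_{k=1,2,4,\dots,N}\mathbb E\big[\varphi(q+\hat a_k)-\varphi(q+\hat a_{k/2})\big].$$
The first term on the right is known. Since $\varphi$ is 2-Lipschitz, the left side is within $O(s/\sqrt N)$ of the required integral, and the $k$th difference has second moment $O(s^2/k)$.

Average $\lceil(N/k)\ln N\rceil$ independent copies of the $k$th difference, independently across $k$. The resulting estimate of $J$ has mean squared error $O(\varepsilon^2)$ at each fixed argument. It uses $O(N\ln^2N)$ runs, and the same runs serve all arguments.

The arguments lie in a bounded cube of dimension $O(m)$, and $J$ is $O(m)$-Lipschitz in the maximum norm. It thus suffices to estimate $J$ on a net of size $\exp O(m\ln m)$. Take the pointwise median of $Cm\ln m$ independent repetitions. Chebyshev's and Hoeffding's inequalities and a union bound give error $O(\varepsilon)$ on the whole net.

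Maximizing the estimate of $J$, we obtain $\hat\Delta$ with $\sup|\hat\Delta-\Delta|\le C_2\varepsilon$. The cost is $O(mN\ln^3m)$, where $N\asymp m$ if $\sigma=0$ and $N\asymp m^{2p+1}$ otherwise.

6) Define
$$\mathcal K=\{\kappa_{b,w}:\hat\Delta(b,w)\le(C_1+C_2)\varepsilon\},$$
or $\mathcal K=\{\pi\}$ if this set is empty. Given $\rho$, take $b=b(\rho)$ and $w$ from (A.3). Then $\kappa_{b,w}\in\mathcal K$ and $\|W\kappa_{b,w}-W\rho\|_{L^1(P)}\le C_1\varepsilon$. Conversely, every member of $\mathcal K$ has $\Delta\le(C_1+2C_2)\varepsilon$. ∎

### A.5 Proof of Theorem 3

We prove (i) in steps 1–6 and (ii) in step 7. For $p=0$ the noiseless case of (i) suffices, since noise can be simulated.

1) *The models.* They depend on $k$ inputs. Take $k=d$ if $\sigma=0$ and $p>1/2$. Otherwise take $k=2$, with one input in $U$ and one outside. The other inputs do not affect $T_U$, so we may assume $d=k$. Put $V=\sim\!U$. If $|V|\ge2$, number the inputs so that $1,2\in V$.

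Choose $i_0\in U$, $j_0\in V$ and a smooth nonzero $\chi\ge0$ supported in $(7/8,1)$. Put $f_0=\chi(x_{i_0})\chi(x_{j_0})$, with $\chi$ small enough that $f_0$ is $p$-smooth with constant $1/2$.

Divide $[0,7/8]$ into $M$ equal cells. Let $\psi_l$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$ and support inside cell $l$. It equals one on a subinterval of length $3/(4M)$, called the *core*.

Take $\Theta$ as in Lemma 2, with $K$ to be chosen. For $\mathbf l\in[M]^k$, put
$$G_{\mathbf l}=\lambda\Theta_{l_1l_2}+\xi_{\mathbf l},\qquad\lambda^2=KM^{1-k},$$
where the $\xi_{\mathbf l}$ are independent standard normal variables. Define
$$f=f_0+g,\qquad g=h\sum_{\mathbf l}Z_{\mathbf l}\prod_i\psi_{l_i}(x_i).$$
If $\sigma=0$, let $Z=\operatorname{sign}G$ and $h=c_0M^{-p}$. If $\sigma>0$, let $Z=G$ and $h=c_0M^{-p}(\ln M)^{-1/2}$. Set $\varepsilon=hM^{-(k-1)/2}$.

The bumps have disjoint supports, and $f=f_0$ on $\{x_{j_0}>7/8\}$, which bounds the variance from below. For small $c_0$ and $D_0$, we thus have $f\in\mathcal F_p$ with probability $1-o(1)$ under both $P_0$ and $P_1$. Limits are taken as $M\to\infty$ with $K$ fixed. Numbered constants do not depend on $K$.

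2) *The index.* Put $b_{il}=\int\psi_l\rho_i$ and $b'_{il}=\int\psi_l^2\rho_i$. Both lie in $[0,2/M]$. Define
$$L=\int g\,d\nu=h\sum_{\mathbf l}Z_{\mathbf l}\prod_ib_{il_i},\qquad B=\int g^2d\nu=h^2\sum_{\mathbf l}Z_{\mathbf l}^2\prod_ib'_{il_i},$$
$$Q=A_V(g,\nu)=h^2\sum_{\mathbf l_V}\prod_{i\in V}b'_{il_i}\Big(\sum_{\mathbf l_U}Z_{\mathbf l}\prod_{i\in U}b_{il_i}\Big)^2.$$
The supports of $f_0$ and $g$ are separated in the coordinate $j_0\in V$. Hence
$$T_U^\nu(f)=\Phi_\nu(L,B,Q):=\frac{A_{[k]}(f_0,\nu)-A_V(f_0,\nu)+B-Q}{A_{[k]}(f_0,\nu)+B-(\mathbb E_\nu f_0+L)^2}.\tag{A.4}$$

At $L=B=Q=0$, the numerator, the denominator and $\mathbb E_\nu f_0$ are bounded below by positive constants, uniformly in $\nu$. So on a fixed small box around zero, $\Phi_\nu$ is uniformly Lipschitz and
$$\partial\Phi_\nu/\partial L\ge c_1>0.\tag{A.5}$$
For small $c_0$, all arguments used below lie in this box with probability $1-o(1)$.

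The $P_0$-means of $B$ and $Q$ are
$$\bar B=h^2\prod_i\sum_lb'_{il},\qquad\bar Q=h^2\prod_{i\in V}\Big(\sum_lb'_{il}\Big)\prod_{i\in U}\Big(\sum_lb_{il}^2\Big).$$
Write $\bar\Phi(\nu)=\Phi_\nu(0,\bar B,\bar Q)$.

3) *The value under $P_0$.* Treat the two factors of the square in $Q$ as having separate weights. Then $L$, $B-\bar B$ and $Q-\bar Q$ are multi-affine in at most $2k$ vectors from $[0,2/M]^M$. It suffices to bound them at $2^{2kM}$ vertices.

At a vertex, $L$ is sub-Gaussian with variance proxy $O(h^2M^{-k})$. The quadratic forms have operator norm $O(h^2M^{-k})$, and hence Frobenius norm $O(h^2M^{-k/2})$. For independent signs or standard normals, the Hanson–Wright inequality [15] states that
$$|Z^THZ-\mathbb EZ^THZ|\le C\big(\|H\|_F\sqrt y+\|H\|y\big)$$
with probability at least $1-2e^{-y}$. Taking $y=2kM$ and a union bound gives, with $P_0$-probability $1-o(1)$,
$$\sup_\nu|T_U^\nu(f)-\bar\Phi(\nu)|\le C_3\varepsilon.\tag{A.6}$$

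4) *An unfavourable law under $P_1$.* Fix a nonrandom $\nu^*$ with $\bar\Phi(\nu^*)\ge\sup\bar\Phi-\varepsilon$. For $i=1,2$, let $\bar\rho_i$ be the average of $\rho_i^*$ over all cores. Their total length is $3/4$, so $|\bar\rho_i-1|\le\delta/3$.

Put $s_1=u$ and $s_2=\operatorname{sign}v$, and let $\bar s_i$ be the coordinate average of $s_i$. On core $l$, replace $\rho_i^*$ by
$$\bar\rho_i+\tfrac\delta3(s_{il}-\bar s_i).$$
This defines $\nu\in\mathcal P$.

The change preserves the moments of $f_0$ and $\bar B$. It also preserves $\bar Q$ if $1,2\in V$. Otherwise $|U|=k-1$, and $\bar Q=O(h^2M^{1-k})=o(\varepsilon)$ for every law. Therefore $\bar\Phi(\nu)\ge\sup\bar\Phi-2\varepsilon$.

5) *The value under $P_1$.* Condition on $(u,v)$ with $\max_l|v_l|\le2\sqrt{\ln M}$, an event of probability $1-o(1)$. Now $\nu$ is fixed and the $Z_{\mathbf l}$ are independent. They have bounded fourth moments, means $O(\lambda\sqrt{\ln M})$ and variances $1+O(\lambda^2\ln M)$.

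By the norm bounds in step 3, the conditional means of $B$ and $Q$ differ from $\bar B$ and $\bar Q$ by $O(h^2\lambda^2\ln M)=o(\varepsilon)$. The conditional variances of $L$, $B$ and $Q$ are $O(h^2M^{-k})=o(\varepsilon^2)$. Moreover,
$$\mathbb E[L\mid u,v]=h\Big(\sum_lu_lb_{1l}\Big)\Big(\sum_l\vartheta(\lambda v_l)b_{2l}\Big)\prod_{i\ge3}\sum_lb_{il},$$
where $\vartheta(y)=\mathbb E\operatorname{sign}(y+\xi)$ if $\sigma=0$, and $\vartheta(y)=y$ otherwise. In both cases $\vartheta$ is odd and Lipschitz, with $\vartheta'(0)>0$.

For $i=1,2$ we have $b_{il}=b^\circ_{il}+\frac\delta{4M}(s_{il}-\bar s_i)$, with nonrandom $b_{il}^\circ=O(1/M)$. The first bracket therefore tends in probability to $\delta/4$. The second, divided by $\lambda$, tends to $\delta\vartheta'(0)\mathbb E|v_1|/4$. Each remaining factor is at least $3(1-\delta)/4$.

Thus $L\ge c_2h\lambda=c_2\sqrt K\,\varepsilon$ with $P_1$-probability $1-o(1)$. By (A.5), again with probability $1-o(1)$,
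$$\sup_\nu T_U^\nu(f)\ge\sup\bar\Phi+(c_1c_2\sqrt K-3)\varepsilon .$$
Choose $K$ with $c_1c_2\sqrt K\ge C_3+6$. Comparison with (A.6) shows that the suprema under $P_0$ and $P_1$ are separated by $3\varepsilon$. For the infimum, start from a near-minimizer and use $s_1=-u$.

A method with error at most $\varepsilon$ with probability $3/4$ would therefore give observation laws at total variation distance at least $1/2-o(1)$.

6) *Reduction to Lemma 2.* Without noise, a run is determined by at most one $G_{\mathbf l}$. Revealing a new $\lambda G_{\mathbf l}$ is a step of duration $\lambda^2$ on entry $(l_1,l_2)$. Each entry has total duration at most $\lambda^2M^{k-2}=K/M$. The overall duration is at most $n\lambda^2\le cM$ if $M=\lceil(Kn/c)^{1/k}\rceil$. Lemma 2 then excludes accuracy
$$\varepsilon\asymp n^{-(2p+k-1)/(2k)}=n^{-\alpha}.$$

With noise we have $k=2$. A run in cell $e$ can be simulated from $G_e+(\sigma/h)\xi'$, with a fresh standard normal $\xi'$, because the bumps are bounded by one. Given $\Theta$, the first $j$ such variables are Gaussian with mean $\lambda\Theta_e\mathbf 1$ and covariance $\mathbf 1\mathbf 1^T+(\sigma/h)^2I$. Their Fisher information for $\Theta_e$ is
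$$t_j=\frac{\lambda^2j}{j+\sigma^2/h^2}.$$
Gram–Schmidt orthogonalization turns them, successively and invertibly, into independent normals with means proportional to $\Theta_e$. The $j$th is therefore equivalent to a step of duration $t_j-t_{j-1}$.

Each entry has total duration at most $\lambda^2=K/M$. The overall duration is at most $n\lambda^2h^2/\sigma^2$, which is at most $cM$ when $M$ is a large multiple of $(n/\ln n)^{1/(2p+2)}$. Lemma 2 excludes accuracy $\varepsilon\asymp n^{-\alpha}(\ln n)^{\alpha-1/2}$. Since $\alpha\ge1/4$, this proves (i).

7) *Proof of (ii).* If $\sigma=0$ and $p\ge1/2$, apply (i). Otherwise take $f_0=\chi(x_1)\chi(x_2)$, $U=\{2\}$, an even $M$, $h=c_0M^{-p}$, and
$$g_Z=h\sum_{l\le M/2}Z_l\big(\psi_{2l-1}(x_1)-\psi_{2l}(x_1)\big),\qquad Z\in\{\pm1\}^{M/2}.$$
Formula (A.4) still holds, and $B=Q$ does not depend on $Z$.

Suppose $Z$ and $Z'$ differ in at least $M/16$ positions. Under the law with $\rho_1=1+\delta g_Z/h$ and uniform other marginals, their values of $L$ differ by $\gtrsim h$. By (A.5), so do their indices. The Varshamov–Gilbert bound [19, Lemma 2.9] gives at least $2^{M/16}$ vectors with this pairwise separation.

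Let $Z$ be uniform on these vectors. Given the past and the design point, a noiseless response takes at most two values, so it carries at most $\ln2$ nats about $Z$. A noisy response carries at most $h^2/(2\sigma^2)$ nats. By Fano's inequality, any guess of $Z$ fails with probability at least
$$1-\frac{I(Z;\text{data})+\ln2}{(M/16)\ln2}.$$
This exceeds $1/2$ when $M$ is a large multiple of $n$ in the noiseless case, or of $n^{1/(2p+1)}$ in the noisy case. Estimating the map to within a small multiple of $h$ would identify $Z$. Since $h\asymp n^{-\beta}$, part (ii) follows. ∎

### A.6 Proof of Lemma 2

1) *Continuous time.* Condition on the observer's auxiliary randomness. Give the observer the whole path
$$dy_t=\Theta_{e_t}\,dt+dB_t,$$
where $B$ is a Brownian motion and $e_t$ is the predictable entry under observation. Let $\mathcal G_t$ be the observation filtration. Define
$$Y_e(t)=\int_0^t\mathbf 1\{e_s=e\}\,dy_s,\qquad s_e(t)=\int_0^t\mathbf 1\{e_s=e\}\,ds .$$
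The row sums $R_i$ and column sums $R'_j$ of $(s_{ij})$ are at most $K$.

We may extend the experiment to time exactly $cM$. For the analysis, continue it further until every $s_e=K/M$. Under $P_0$ the $Y_e$ are orthogonal continuous martingales with brackets $s_e$. Their final values are independent $N(0,K/M)$ variables, as the exponential martingale shows.

2) *A typical event.* We choose small constants in the order $\zeta,q,c$, all depending only on $K$. Call a vector of Euclidean norm at most one *sparse* if it has at most $qM$ nonzero coordinates, and *flat* if its squared coordinates are at most $1/(qM)$.

With $P_0$-probability $1-o(1)$, the following hold with strict inequalities for all $t\le cM$:

- **(a)** $|a^TYb|\le\zeta$ whenever $a,b$ are both sparse or both flat.
- **(b)** $\big|\|Y^Ta\|^2-\sum_iR_ia_i^2\big|\le\zeta^2$ and $\big|\|Yb\|^2-\sum_jR_j'b_j^2\big|\le\zeta^2$ for sparse $a,b$.
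- **(c)** $\|Y\|_F^2\le2cM$.

To see this, take $1/4$-nets in the Euclidean balls on all supports of size $\lfloor qM\rfloor$. They have at most $(9e/q)^{qM}$ points in total. The flat vectors form a symmetric convex body, which has a $1/4$-net in its own norm with at most $9^M$ points. Passing to these nets loses a factor of at most two in (a) and (b).

For fixed $a,b$, the martingale $a^TYb$ has bracket at most $K/M$, and at most $c/(q^2M)$ if both are flat. Its absolute value reaches $\zeta/2$ with probability at most $2e^{-\zeta^2M/(8K)}$ and $2e^{-\zeta^2q^2M/(8c)}$, respectively.

For a unit vector $a$, the process $\|Y^Ta\|^2-\sum_iR_ia_i^2$ is a martingale with final law $(K/M)(\chi_M^2-M)$. Apply Doob's inequality to its exponentials. Its absolute value reaches $\zeta^2/2$ with probability at most $2e^{-c'\zeta^4M/K^2}$, for an absolute $c'>0$. Columns are treated in the same way.

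Union bounds give (a) and (b) once $q\ln(9e/q)$ is a small multiple of $\zeta^4/K^2$ and $c$ is a small multiple of $\zeta^2q^2$. Finally, $\|Y\|_F^2-t$ is a martingale with final variance $2K^2$, so Doob's inequality gives (c).

3) *A spectral bound.* Suppose (a)–(c) hold at a given time. Put $\mathcal H=\{i:R_i>\zeta^2\}$ and $\mathcal H'=\{j:R_j'>\zeta^2\}$, with complements $\mathcal L,\mathcal L'$. Both $\mathcal H$ and $\mathcal H'$ have size at most $cM/\zeta^2\le qM$.

Every unit vector splits, according to the size of its coordinates, into a sparse and a flat part. By (b), a sparse $a$ supported on $\mathcal L$ has $\|Y^Ta\|^2\le2\zeta^2$, and likewise for columns. Together with (a), this gives
$$\|Y_{\mathcal L\mathcal L'}\|\le5\zeta,\qquad\|Y_{\mathcal H\mathcal H'}\|\le\zeta .$$
Also by (b), $Y_{\mathcal H\cdot}Y_{\mathcal H\cdot}^T$ and $Y_{\cdot\mathcal H'}^TY_{\cdot\mathcal H'}$ are within $\zeta^2$ of $\operatorname{diag}(R_i)_{i\in\mathcal H}$ and $\operatorname{diag}(R'_j)_{j\in\mathcal H'}$ in operator norm.

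Let $\Lambda=\operatorname{diag}\big((1+R_j')^{-1}\big)$ and
$$J=Y\Lambda Y^T=Y_{\cdot\mathcal H'}\Lambda_{\mathcal H'}Y_{\cdot\mathcal H'}^T+Y_{\cdot\mathcal L'}\Lambda_{\mathcal L'}Y_{\cdot\mathcal L'}^T .$$
The first summand is positive semidefinite with norm at most $K/(K+1)+\zeta^2$.

For the second, note that $\|\Lambda_{\mathcal L'}-I\|\le\zeta^2$. The $\mathcal H\mathcal H$ block of $Y_{\cdot\mathcal L'}Y_{\cdot\mathcal L'}^T$ is within $2\zeta^2$ of $\operatorname{diag}(R_i)$, and the other blocks have norm $O(\sqrt K\zeta)$. Hence the second summand is within $O(K\zeta)$ of a diagonal matrix.

For small $\zeta$, there is consequently a matrix $J'$, differing from $J$ only on the diagonal, with
$$0\prec J'\preceq\Big(1-\frac1{2K+2}\Big)I.\tag{A.7}$$

4) *The posterior mean.* The likelihood of $(u,v)$ is $\exp\big(u^TYv-\frac12\sum_jR_j'v_j^2\big)$. Under the posterior, $v$ given $u$ is therefore $N(\Lambda Y^Tu,\Lambda)$. The marginal law of $u$ is proportional to $\exp(u^TJu/2)$. Since $u_i^2=1$, we may replace $J$ by $J'$.

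We bound its covariance using the Gaussian decomposition of Bauerschmidt and Bodineau [2]. Introduce $z$ with conditional law $N(J'u,J')$. Given $z$, the $u_i$ are independent with means $\tanh z_i$. The density of $z$ is proportional to
$$\exp\big(-z^TJ'^{-1}z/2\big)\prod_i\cosh z_i .$$
By (A.7), its negative logarithm has Hessian at least $J'^{-1}-I\succeq(2K+1)^{-1}I$. For such a density, the Brascamp–Lieb inequality [5] gives $\mathbb V[F]\le(2K+1)\mathbb E\|\nabla F\|^2$.

Apply this to $F=\sum_ia_i\tanh z_i$ and use the law of total variance. The posterior mean of $u$ is zero by symmetry, so
$$\mathbb E_1[uu^T\mid\mathcal G_t]\preceq(2K+2)I .$$
The posterior mean of $\Theta$ is $\hat\Theta(t)=\mathbb E_1[uu^T\mid\mathcal G_t]\,Y\Lambda$. By (c),
$$\|\hat\Theta(t)\|_F^2\le2(2K+2)^2cM.\tag{A.8}$$

5) *Relative entropy.* Let $\tau$ be the first time at which one of the bounds (a)–(c) is attained, or $cM$ if this is earlier. By continuity, (A.8) holds up to and including $\tau$. Step 2 gives $P_0(\tau<cM)=o(1)$.

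The innovation form of Girsanov's theorem [12, Chapter 7] gives
$$\mathrm{KL}\big(P_1|_{\mathcal G_\tau}\,\big\|\,P_0|_{\mathcal G_\tau}\big)=\frac12\,\mathbb E_1\int_0^\tau\hat\Theta_{e_t}(t)^2\,dt .$$
Each $\hat\Theta_e$ is a $P_1$-martingale, and the event $\{t<\tau,\ e_t=e\}$ is $\mathcal G_t$-measurable. By optional stopping and Jensen's inequality, the right side is at most
$$\frac12\,\mathbb E_1\sum_es_e(\tau)\hat\Theta_e(\tau)^2\le\frac K{2M}\,\mathbb E_1\|\hat\Theta(\tau)\|_F^2\le K(2K+2)^2c .$$

For any event $E\in\mathcal G_{cM}$, the event $E\cap\{\tau=cM\}$ belongs to $\mathcal G_\tau$. Pinsker's inequality thus gives
$$P_0(E)-P_1(E)\le\sqrt{K(2K+2)^2c/2}+P_0(\tau<cM).$$
This is at most $1/4$ for small $c$ and large $M$. ∎
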